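# WBMP: A Window-Based Multipath Protocol with a Finite-Time Utility Guarantee in FIFO Fluid Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multipath utility maximization determines how fast each source sends and how it splits its traffic. The LBMP algorithm of Xu et al. converges to the optimum of a barrier approximation when links compute prices, feedback is instantaneous, and the stepsize is small. No convergence rate is given. We present an end-to-end Window-Based Multipath Protocol (WBMP) for the unperturbed problem. We analyze it in the fluid model of lossless first-in-first-out (FIFO) queues with propagation delays, where routers compute nothing. We assume concave utilities with bounded slope and bounded $x|U_s''(x)|$, sources that know their propagation delays and use a common gain, and initially empty queues. Consider any topology with at most $h$ links per path, and any positive feasible start. A suitable constant gain brings the average delivered rates within $\varepsilon X$ of the optimal utility after $\mathrm{poly}(h)\,\ell/\varepsilon^2$ time units. Here one time unit bounds the round-trip propagation delays, the two utility bounds are normalized to one, $X$ is the maximum total throughput, and $\ell$ is logarithmic in the ratio of the largest capacity to the smallest initial rate. The size of the network enters in no other way. With a suitably decreasing gain, the instantaneous path rates converge to an exact optimum, even when it is not unique.

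**Index Terms**—Network utility maximization, multipath routing, window flow control, FIFO queues, convergence time.

## 1 Introduction

A source with several paths must choose both its total rate and the share of each path. Network utility maximization [10] expresses these choices as one concave program, whose Lagrange multipliers serve as link prices. The objective is not strictly concave in the path rates, so a direct response to the prices can move traffic back and forth indefinitely.

Xu, Liu, Liu, and Zhang [19] restore strict concavity with logarithmic barriers on links and paths. Their main convergence result [19, Theorem 4] states that, for a small enough stepsize, all limit points of a dual gradient iteration are optimal for the barrier problem. The permitted stepsize depends on the capacities, the barrier weights, and the number of paths through a link. The theorem gives no convergence time. It also assumes that every link computes a price and that sources and links observe each other without delay. The authors propose a window-based version as future work.

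Queues make this problem substantially harder. The feedback delay depends on the traffic, and a link receives the output of upstream queues rather than the rates chosen by the sources. These effects cause oscillations and instabilities that simpler models miss [1], [15].

We design a window-based protocol, WBMP, and analyze it in a fluid model that includes both effects. A source observes only its own unacknowledged volume on each path. The assumptions, stated as C1–C4 in Section 3.1, are concave utilities with bounded slope and bounded $x|U_s''(x)|$, known propagation delays, empty initial queues, and a common gain below an explicit threshold. Linear utilities are allowed. We prove two results.

1. **Finite-time guarantee (Theorem 6).** From a feasible start and with a suitable constant gain, the average delivered rates lose at most $\varepsilon X$ in utility after time $\mathrm{poly}(h)\,\ell/\varepsilon^2$, in the notation of the abstract. The gain depends only on $h$ and $\varepsilon$.
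2. **Exact convergence (Theorem 7).** If the gain is square integrable but not integrable, the path rates converge to an optimum of the problem without barriers. Weighted averages of the queueing delays approach the set of optimal prices.

Neither result needs strict concavity, uniqueness of the optimum, or a rank condition on the routing matrix. We know of no published finite-time utility guarantee for an end-to-end protocol in this FIFO model on general topologies, even with one path per source.

Section 2 describes the model and earlier guarantees. Section 3 defines WBMP and relates its windows to the queueing delays. The two theorems are proved in Section 4, and Section 5 lists the remaining questions.

## 2 Background and Related Work

### 2.1 Network Model

There are finitely many links $l$, with capacities $c_l>0$, and finitely many sources $s$. Each source has a finite nonempty set of paths $j\in s$. A path is a nonempty sequence of distinct links. We put $H_{lj}=1$ if $l\in j$, and $H_{lj}=0$ otherwise. The multipath problem is

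$$
\max_{\mathbf z\ge \mathbf 0}\ U(\mathbf z):=\sum_s U_s\Big(\sum_{j\in s}z_j\Big)\quad\text{subject to}\quad \mathbf H\mathbf z\le\mathbf c. \tag{1}
$$

Let $U^*$ be its value, and let $X$ be the maximum of $\sum_j z_j$ over feasible vectors. For an optimal $\mathbf z^*$, write $\lambda_s^*=U_s'(\sum_{j\in s}z_j^*)$. A price vector $\mathbf p\ge\mathbf 0$ is optimal when, for all $j\in s$ and all $l$,

$$
(\mathbf H^T\mathbf p)_j\ge\lambda_s^*,\ \text{with equality if } z_j^*>0;\qquad p_l=0\ \text{ if }(\mathbf H\mathbf z^*)_l<c_l. \tag{2}
$$

Traffic follows the lossless FIFO fluid model; see [4] for a derivation and a comparison with packet simulations. Link $l$ has total arrival rate $a_l(t)$, output rate $o_l(t)$, and backlog $c_lp_l(t)$, where

$$
c_lp_l'=a_l-o_l,\qquad o_l=\begin{cases}c_l,&p_l>0,\\ \min\{a_l,c_l\},&p_l=0.\end{cases} \tag{3}
$$

Fluid that enters link $l$ at time $t$ leaves it at time $t+p_l(t)$. Thus $p_l$ is the queueing delay.

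Fluid crosses a propagation segment before its first link and between consecutive links. A final segment leads from the last link back to the source, where the fluid is acknowledged. Each segment has a constant positive delay, and the delays on path $j$ sum to $d_j$. We write $z_j(t)$ for the sending rate, $r_j(t)$ for the acknowledgment rate, and

$$
I_j(t)=\int_0^t(z_j-r_j)
$$

for the unacknowledged volume. Identities involving derivatives are understood to hold almost everywhere.

### 2.2 Multipath Utility Maximization: Earlier Guarantees

LBMP [19] replaces the objective in (1) by

$$
U(\mathbf z)+\mu\sum_j\ln z_j+\sum_lw_l\ln\big(c_l-(\mathbf H\mathbf z)_l\big), \tag{4}
$$

and its convergence theorem needs $\mu>0$ and $w_l>0$. Lin and Shroff [12] solve (1) itself by a proximal method. Yu and Neely [20] obtain an $O(1/t)$ rate, with constants that depend on the instance. For packing and covering linear programs, Diakonikolas and Kornowski [6] give a width-independent parallel method whose iteration count scales nearly as $1/\varepsilon$. These two rates are faster in $\varepsilon$ than ours. They rely on synchronous products with $\mathbf H$ and $\mathbf H^T$, which FIFO queues do not supply.

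For constant feedback delays, local stability conditions for multipath controllers appear in [9], [11], [16]. Low and Lapsley [13] prove global convergence under bounded delays for single paths and strongly concave utilities. In these models, a link sees delayed copies of the source rates.

The window protocols of Mo and Walrand [14] and FAST TCP [18] use queueing delay as the price, and wVegas [5] applies this idea to several paths. The general-network stability results of [14], [18] assume that the queues are in equilibrium with the current windows. The closest finite-time result that we know is due to Garg and Young [8]. Their end-to-end protocol nearly maximizes weighted throughput in logarithmically many round trips. Its objective is linear, and its congestion signal is packet loss.

Our analysis uses two established ideas. The first is Bramson's entropy method for FIFO fluid networks [3], a variant of which is applied to closed networks in [2]. The second is relative entropy as a potential for multiplicative updates; see, for example, [7]. The main task is to couple them while the windows change, with error bounds that do not grow with the network.

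## 3 Window-Based Multipath Utility Maximization

### 3.1 Distributed Algorithm

For each path $j\in s$, the source keeps a running average $\zeta_j>0$ of its sending rate. It computes

$$
\lambda_s=U_s'\Big(\sum_{i\in s}\zeta_i\Big),\qquad \tau_j=3-d_j-\lambda_s,\qquad b_j=\frac{d_j+\lambda_s-I_j/\zeta_j}{\tau_j}. \tag{5}
$$

WBMP is the rule

$$
z_j=\zeta_je^{b_j},\qquad \zeta_j'=\gamma(t)\,(z_j-\zeta_j). \tag{6}
$$

The target window $(d_j+\lambda_s)\zeta_j$ supports rate $\zeta_j$ at queueing delay $\lambda_s$. The source sends faster than $\zeta_j$ exactly when its unacknowledged volume is below this target. Targets of this kind come from [5], [14], [18], and sending rates that depend on the volume in flight are studied in [17].

We assume the following conditions throughout.

**C1:** Every path has at most $h$ links, and the time unit is chosen so that $d_j\le1$.

**C2:** Each $U_s$ is concave and continuously differentiable on $[0,\infty)$. Moreover, $0\le U_s'\le1$ and $|U_s'(x)-U_s'(y)|\le|\ln(x/y)|$ for $x,y>0$.

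**C3:** The network is empty at time $0$, all $\zeta_j(0)$ are positive, and $\mathbf H\boldsymbol\zeta(0)\le\rho\,\mathbf c$ for some $\rho\ge1$.

**C4:** The gain is positive and continuously differentiable, with $-\gamma^2\le\gamma'\le0$ and $\gamma(0)\le1/(2\bar R)$. Here

$$
\bar k=12\ln(24h\rho),\qquad \bar R=3h\rho\bar k .
$$

The utilities in [19] are twice continuously differentiable on compact intervals of positive rates. They satisfy C2 after linear continuation outside those intervals and multiplication by a common constant. This does not change the solutions if the optimal rates lie in the interiors of the intervals. Condition C4 allows constant gains. It also allows $\gamma(t)=(t+t_*)^{-a}$ for $0<a\le1$ and $t_*\ge(2\bar R)^{1/a}$.

Put $k_j=I_j/\zeta_j$ and $v_j=z_j/\zeta_j=e^{b_j}$. We omit path and source indices when no confusion can arise. Conditions C1 and C2 give

$$
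1\le\tau\le3,\qquad b\le2,\qquad 0<v<8,\qquad -\gamma\le\zeta'/\zeta\le7\gamma,\qquad|\lambda'|\le7\gamma. \tag{7}
$$

The system has a unique solution for all $t\ge0$. On an interval shorter than every segment delay, link arrivals and acknowledgments are determined by the past. On such an interval, (3) is a one-dimensional reflection problem, and (6) with $I'=z-r$ is a locally Lipschitz differential equation. By (7), $\zeta$ cannot reach zero or infinity in finite time.

Let $\varphi_j(u)$ be the acknowledgment time of fluid sent at time $u\ge0$. This map, and the maps from $u$ to the times of entering and leaving each link, are locally Lipschitz. Their inverses are also locally Lipschitz, because $z_j$ is positive and continuous and links have bounded output. We may therefore use the chain rule and change variables along these maps.

### 3.2 Bounds on Windows and Delays

From now on, $K$ denotes a positive quantity at most $C(h\rho)^C$, where $C$ is an absolute constant. Its value may change between occurrences. The notation $O(x)$ means a quantity of absolute value at most $Kx$. We set

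$$
\Gamma(t)=\int_0^t\gamma,\qquad \kappa(t)=\gamma(t)+e^{-\Gamma(t)} .
$$

**Lemma 1.** *At all times,*

$$
k_j\le\bar k,\qquad \mathbf H\boldsymbol\zeta\le\min\{2\rho,\,1+K\kappa\}\,\mathbf c,\qquad p_l\le2\rho\bar k,
$$

*and every round-trip time is at most $\bar R$. Consequently,*

$$
|b_j|\le K,\qquad \sum_j(\zeta_j+I_j)\le KX,\qquad U(\boldsymbol\zeta)\le U^*+KX\kappa. \tag{8}
$$

**Proof.** Suppose first that all $k_j\le\bar k$ on $[0,t]$. Let $P_l$ be the volume that has been sent on paths through $l$ and has not yet left $l$. Then $P_l'=(\mathbf H\mathbf z)_l-o_l$ and $0\le P_l\le\bar k(\mathbf H\boldsymbol\zeta)_l$. For $Y=(\mathbf H\boldsymbol\zeta)_l-\gamma P_l$, C4 gives

$$
Y'=\gamma(o_l-Y)-(\gamma^2+\gamma')P_l\le\gamma(c_l-Y).
$$

Hence

$$
(1-\gamma\bar k)(\mathbf H\boldsymbol\zeta)_l\le Y\le\big(1+(\rho-1)e^{-\Gamma}\big)c_l .
$$

Since $\gamma\bar k\le1/2$, the claimed bound on $\mathbf H\boldsymbol\zeta$ holds on $[0,t]$. So does the bound on $p_l$, because $c_lp_l\le P_l$. All fluid unacknowledged at time $t$ therefore has age at most $1+2h\rho\bar k\le\bar R$.

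Now suppose that $t$ is the first time at which some $k_j$ equals $\bar k$. Let $u$ be the last earlier time with $k_j(u)=\bar k/4$. On $[u,t]$,

$$
v_j\le e^{(2-\bar k/4)/3}=\frac{e^{2/3}}{24h\rho}.
$$

By (7), $\zeta_j\le2\zeta_j(t)$ during the last $\bar R$ time units. If $u\ge t-\bar R$, we use $I_j(t)\le I_j(u)+\int_u^tz_j$. Otherwise we use $I_j(t)\le\int_{t-\bar R}^tz_j$. In both cases,

$$
k_j(t)\le\frac{\bar k}2+2\bar R\,\frac{e^{2/3}}{24h\rho}=\Big(\frac12+\frac{e^{2/3}}4\Big)\bar k<\bar k,
$$

a contradiction.

For (8), note that $\boldsymbol\zeta/(2\rho)$ and $\boldsymbol\zeta/(1+K\kappa)$ are feasible, and that $U$ is $1$-Lipschitz in the norm $\|\cdot\|_1$. □

### 3.3 Windows versus Congestion Measures

Let $\sigma_j(t)$ be the sending time of the oldest unacknowledged fluid on path $j$. Define

$$
R_j=t-\sigma_j,\qquad q_j=R_j-d_j,\qquad m_j=k_j-R_jv_j,\qquad \delta_j=|R_j'|+\gamma .
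$$

For $t\ge\bar R$ we have $\sigma_j=\varphi_j^{-1}$ and

$$
q_j(t)=\sum_{l\in j}p_l(\theta_{jl}(t)), \tag{9}
$$

where $\theta_{jl}(t)\in[t-\bar R,t]$ is the time at which the fluid acknowledged at $t$ entered $l$. Each $\theta_{jl}$ is increasing. In steady state, Little's law gives $m_j=0$. We now bound the deviation from this law in terms of the motion of the queues.

Fix a feasible vector $\mathbf y$ and put $t_0=2\bar R$. For $t_0\le t_1\le t_2$, define

$$
A(t)=\sum_l\big(\mathbf H(\boldsymbol\zeta+\mathbf y)\big)_l\,|p_l'|,\qquad
E(t_1,t_2)=X\gamma(t_1)+\int_{t_1}^{t_2}\gamma\,(X\kappa+A).
$$

We write $f\lesssim g$ if

$$
\int_{t_1}^{t_2}\gamma\,(f-g)\le K\,E(t_1,t_2)\qquad\text{for all } t_0\le t_1\le t_2 .
$$

We write $f\approx g$ if both $f\lesssim g$ and $g\lesssim f$.

Let $\boldsymbol\omega$ be either $\boldsymbol\zeta(t)$ or $\mathbf y$. Then $\sum_j\omega_j\le KX$ and $|(\gamma\omega_j)'|\le8\gamma^2\omega_j$. Each of $\gamma$, $\omega_j$, and $\gamma\omega_j$ changes by at most an absolute factor over a time $\bar R$. Since $p_l'\ge-1$, $R_j'\le1$, and $0\le p_l,R_j\le K$, the integrals of $|p_l'|$ and $|R_j'|$ over any interval of length $\bar R$ are at most $K$. Three rules follow.

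**R1:** If the functions $\Phi_j$ are locally absolutely continuous and $|\Phi_j|\le K$, then $\sum_j\omega_j\Phi_j'\approx0$. This is integration by parts.

**R2:** Suppose that $g_j\ge0$ has integral at most $K$ on every interval of length $\bar R$ in $[\bar R,\infty)$, and that $\sum_j\omega_jg_j\approx0$. Then $\sum_j\omega_j(t)\int_{t-\bar R}^tg_j\approx0$. To see this, exchange the order of integration. The additional interval $[t_1-\bar R,t_1]$ contributes $O(X\gamma(t_1))$.

**R3:** We have $\sum_j\omega_j\delta_j\approx0$. Indeed, (9) gives $|R_j'|\le\sum_{l\in j}|p_l'(\theta_{jl})|\,\theta_{jl}'$. Changing variables bounds $\int_{t_1}^{t_2}\gamma\sum_j\omega_j|R_j'|$ by $K\int_{t_1-\bar R}^{t_2}\gamma A\le KE(t_1,t_2)$.

**Lemma 2.** *For $\boldsymbol\omega=\boldsymbol\zeta$ and for $\boldsymbol\omega=\mathbf y$,*

$$
\sum_j\omega_j\big|q_j-(\mathbf H^T\mathbf p)_j\big|\approx0,\qquad
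\sum_j\omega_jm_j\approx0,\qquad
\sum_j\frac{\omega_jm_j}{\tau_j+R_j}\approx0,\qquad
\sum_j\omega_jm_j^2\approx0 .
$$

**Proof.** By (9), $|q_j-(\mathbf H^T\mathbf p)_j|\le\int_{t-\bar R}^t\sum_{l\in j}|p_l'|$. The first claim follows from R2.

Fix a path. By (7), $\zeta(u)/\zeta(t)=1+O(\gamma(t))$ for $u\in[t-\bar R,t]$. Therefore

$$
k(t)=\int_{\sigma(t)}^tv(u)\,du+O(\gamma). \tag{10}
$$

The function $\Phi(t)=\int_{\sigma(t)}^t(u-\sigma(t))\,v(u)\,du$ is bounded by $K$. Since $\sigma'=1-R'$,

$$
\Phi'=Rv-\sigma'\int_\sigma^tv=-m+O(\delta).
$$

Let $f=1$ or $f=1/(\tau+R)$. Then $|f|\le1$ and $f'=O(\delta)$, so $fm=-(f\Phi)'+O(\delta)$. Rules R1 and R3 give the second and third claims.

For the last claim, write $v_\sigma=v(\sigma(t))$. Since $r=z(\sigma)\sigma'$,

$$
k'=v-\frac{\zeta(\sigma)}{\zeta}v_\sigma(1-R')-k\frac{\zeta'}\zeta=v-v_\sigma+O(\delta).
$$

Differentiating $\tau b=d+\lambda-k$ and using $\tau'=-\lambda'$, we obtain

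$$
\tau b'=\lambda'(1+b)-k'. \tag{11}
$$

Thus $(\tau v)'=v(\lambda'b-k')=-v(v-v_\sigma)+O(\delta)$. It follows that

$$
|v'|\le K(|v-v_\sigma|+\delta),\qquad
\Big(\tau v+\frac12\int_\sigma^tv^2\Big)'=-\frac12(v-v_\sigma)^2+O(\delta). \tag{12}
$$

By R1 and R3, $\sum_j\omega_j(v_j-v_j(\sigma_j))^2\approx0$. Equations (10) and (12) also give $|m(t)|\le K\int_{t-\bar R}^t(|v-v_\sigma|+\delta)$. By Cauchy–Schwarz and $\int_{t-\bar R}^t\delta\le K$,

$$
m(t)^2\le K\int_{t-\bar R}^t\big((v-v_\sigma)^2+\delta\big).
$$

Rule R2 completes the proof. □

**Lemma 3.** *For $\boldsymbol\omega=\boldsymbol\zeta$ and for $\boldsymbol\omega=\mathbf y$, we have $\sum_j\omega_jq_j\lesssim\sum_jz_jq_j$.*

**Proof.** The total backlog satisfies $\mathbf p^T\mathbf c\le\sum_jI_j\le KX$. Lemmas 1 and 2 therefore give

$$
\sum_j\omega_jq_j\approx\mathbf p^T\mathbf H\boldsymbol\omega\lesssim\mathbf p^T\mathbf c .
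$$

The backlog equals $\sum_jI_j$ minus the volume on the propagation segments. Consider a segment of path $j$ with delay $\Delta$. Let $G(t)$ be the volume that has entered it by time $t$, and let $Z(t)=\int_0^tz_j$. The volume on the segment is

$$
G(t)-G(t-\Delta)=\Delta\, z_j(t)+\frac{d}{dt}\int_{t-\Delta}^t\big(G(u)-Z(t)\big)\,du .
$$

The last integral has absolute value at most $\Delta\, I_j(t)$. Summing over all segments shows that $\mathbf p^T\mathbf c-\sum_j(I_j-d_jz_j)$ is the derivative of a function bounded by $KX$. Integration by parts and Lemma 2 now yield

$$
\mathbf p^T\mathbf c\approx\sum_j(I_j-d_jz_j)=\sum_j(z_jq_j+\zeta_jm_j)\approx\sum_jz_jq_j .\qquad\square
$$

Lemma 3 says that queueing delays behave like prices. Up to the error $E$, no fixed feasible allocation pays more at these prices than the actual traffic does.

## 4 Convergence Analysis

We first bound the progress of the sources in terms of $E$. We then bound the motion of the queues in terms of that progress. Both estimates involve

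$$
B(t)=\sum_j\zeta_jb_j^2,
$$

which measures the distance of the windows from their targets.

### 4.1 Progress at the Sources

For an optimal $\mathbf z^*$, define, with $0\ln0=0$,

$$
V=\sum_j\Big(z_j^*\ln\frac{z_j^*}{\zeta_j}-z_j^*+\zeta_j\Big)\ge0,\qquad F=3V+U^*-U(\boldsymbol\zeta).
$$

**Lemma 4.** *Take $\mathbf y=\mathbf z^*$. For $t_0\le t_1\le t_2$,*

$$
\int_{t_1}^{t_2}\gamma B\le KX+KE(t_1,t_2), \tag{13}
$$

$$
F(t_2)-F(t_1)+\int_{t_1}^{t_2}\gamma\,\big(U^*-U(\boldsymbol\zeta)\big)\le K\int_{t_1}^{t_2}\gamma B+KE(t_1,t_2). \tag{14}
$$

*Inequality (13) also holds for any other feasible $\mathbf y$.*

**Proof.** By (6),

$$
\frac{d}{dt}U(\boldsymbol\zeta)=\gamma\sum_j\lambda\,(z_j-\zeta_j). \tag{15}
$$

The definitions give $\lambda-q=\tau b+R(v-1)+m$. Since $v=e^b$ and $b\le2$, we have $(v-1)^2\le8b(v-1)$ and $b(v-1)\ge b^2/(1+|b|)$. Hence

$$
(v-1)(\lambda-q)\ge b(v-1)-\frac{(v-1)^2}{16}-4m^2\ge\frac{b^2}K-4m^2 .
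$$

Multiply by $\zeta$ and sum over paths. Lemmas 2 and 3, with $\boldsymbol\omega=\boldsymbol\zeta$, give

$$
B/K\lesssim\sum_j(z_j-\zeta_j)(\lambda-q_j)\lesssim\sum_j\lambda\,(z_j-\zeta_j).
$$

Together with (15) and $|U(\boldsymbol\zeta)-U(\mathbf 0)|\le KX$, this proves (13).

Next, $V'=\gamma\sum_j(\zeta_j-z_j^*)(v_j-1)$. We treat the weights $\zeta_j$ and $z_j^*$ separately. For the first, $d+\lambda+\tau=3$ gives the identity

$$
3\zeta(v-1)=z(\lambda-q)-\zeta m+\tau\zeta(v-1-b),
$$

whose last term is at most $12\zeta b^2$.

For the second, $\tau v\ge\tau+\tau b=3-Rv-m$. Put $N=\tau+R=3-(\lambda-q)\ge1$. Then $v\ge(3-m)/N$. Also $3/N-1=(\lambda-q)/N\ge(\lambda-q)/3$, since the difference is $(\lambda-q)^2/(3N)$. Thus

$$
3(v-1)\ge\lambda-q-\frac{3m}{\tau+R}. \tag{16}
$$

Lemma 2, and then Lemma 3 with $\boldsymbol\omega=\mathbf z^*$, now give

$$
\frac{3V'}\gamma\lesssim\sum_j(z_j-z_j^*)(\lambda-q_j)+12B\lesssim\sum_j\lambda\,(z_j-z_j^*)+12B .
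$$

Write $z_j-z_j^*=(z_j-\zeta_j)+(\zeta_j-z_j^*)$. Equation (15) handles the first part. By concavity, the second satisfies $\sum_j\lambda(\zeta_j-z_j^*)\le U(\boldsymbol\zeta)-U^*$. This proves (14). □

### 4.2 Dissipation at the Links

For $u\ge-1$, let $\eta(u)=(1+u)\ln(1+u)-u\ge0$. Define

$$
D(T)=\sum_lc_l\int_0^T\eta(p_l')\,dt .
$$

**Lemma 5.** *For every $T\ge0$, we have $D(T)\le KX+K\int_0^T\gamma B$.*

**Proof.** By (3), either $p_l'=0$ or $1+p_l'=a_l/c_l$. In both cases, $a_l\ln(1+p_l')=c_l(\eta(p_l')+p_l')$. Since $p_l(T)\ge p_l(0)=0$,

$$
D(T)\le\sum_l\int_0^Ta_l\ln(1+p_l')\,dt=\sum_j\int_0^Tz_j(u)\ln\pi_j(u)\,du. \tag{17}
$$

The equality indexes fluid by its sending time $u$. Here $\pi_j(u)$ is the product of the factors $1+p_l'$, each evaluated at the time of entry, over the links that this fluid has entered by time $T$. By the chain rule, $\pi_j$ is the derivative in $u$ of the time of leaving the last of these links. If there is no such link, then $\pi_j=1$.

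Fix a path and write $\sigma=\sigma(T)$. The interval $[\sigma,T]$ splits into at most $h+1$ intervals on which that last link is fixed. On each of them, $\int\pi\le2\bar R$. Since $\ln\pi\le\pi$ and $z\le K\zeta(T)$ there, $[\sigma,T]$ contributes at most $K\zeta(T)$ to (17).

On $[0,\sigma]$ we have $\pi=\varphi'$ and $r(\varphi)\varphi'=z$. Therefore

$$
\int_0^\sigma z\ln\pi=\int_0^T(z\ln z-r\ln r)-\int_\sigma^Tz\ln z .
$$

Convexity gives $z\ln z-r\ln r\le I'(1+\ln z)$. The inequality $z\ln(z/\zeta(T))\ge-\zeta(T)$ gives $\int_\sigma^Tz\ln z\ge I(T)\ln\zeta(T)-\bar R\zeta(T)$. Hence

$$
D(T)\le KX+\sum_j\Big(\int_0^TI_j'\ln z_j\,dt-I_j(T)\ln\zeta_j(T)\Big). \tag{18}
$$

Substitute $\ln z=\ln\zeta+b$ and $I=\zeta k=\zeta(d+\lambda-\tau b)$, and use (11). This yields

$$
I'\ln z=\Big(I\ln\zeta-\frac{\tau\zeta b^2}2\Big)'-(d+\lambda)\zeta'+\zeta'\Big(3b-\frac{\tau b^2}2\Big)+\zeta\lambda'\Big(b+\frac{b^2}2\Big). \tag{19}
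$$

After integration and summation, the first term cancels the logarithmic boundary terms in (18) and leaves at most $KX$. The second term sums to the derivative of $-\sum_jd_j\zeta_j-U(\boldsymbol\zeta)$, so it also contributes at most $KX$.

For the last two terms, (6) and C2 give

$$
|\zeta_j'|\le8\gamma\zeta_j|b_j|,\qquad
|\lambda_s'|\le8\gamma\,\frac{\sum_{j\in s}\zeta_j|b_j|}{\sum_{j\in s}\zeta_j}.
$$

By $|b_j|\le K$ and Cauchy–Schwarz within each source, their sum over all paths is at most $K\gamma B$. □

### 4.3 Convergence Speed

We evaluate the protocol on the traffic that it actually delivers. Let

$$
\bar z_j(T)=\frac1T\int_0^Tr_j\,dt,\qquad
\ell=1+\max\Big\{0,\ \ln\frac{\max_lc_l}{\min_j\zeta_j(0)}\Big\}.
$$

**Theorem 6.** *There is an absolute constant $C$ with the following property. Under C1–C4, for every $T>0$ the vector $\bar{\mathbf z}(T)$ is feasible for (1), and*

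$$
0\le U^*-U(\bar{\mathbf z}(T))\le C(h\rho)^C\,X\;\frac{\ell+\int_0^T\gamma^2\,dt}{T\,\gamma(T)}. \tag{20}
$$

*In particular, let $0<\varepsilon<1$ and $K_0=\max\{2C(h\rho)^C,\,2\bar R\}$. With the constant gain $\gamma=\varepsilon/K_0$,*

$$
U(\bar{\mathbf z}(T))\ge U^*-\varepsilon X\qquad\text{for all } T\ge K_0^2\,\ell/\varepsilon^2 .
$$

**Proof.** Fluid acknowledged by time $T$ has left every link of its path during $[0,T]$. This proves feasibility. If $T\le t_0$, then $T\gamma(T)\le1$ and the loss is at most $X$, so we assume $T>t_0$. Put $M=1+\int_0^T\gamma^2$, and note that $\int_0^T\gamma\kappa\le M$.

*Step 1: bounding the error.* Let $\mathbf y$ be any feasible vector. Lemma 5, inequality (13), and $\int_0^{t_0}\gamma B\le KX$ give

$$
D(T)\le KXM+K_1\int_{t_0}^T\gamma A, \tag{21}
$$

where $K_1\ge1$ is a fixed quantity of the same type as $K$. The convex conjugate of $\eta$ is $e^a-1-a$, which is at most $a^2$ for $|a|\le1$. Hence

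$$
a|u|\le\eta(u)+a^2\qquad(0<a\le1,\ u\ge-1). \tag{22}
$$

The coefficient of $|p_l'|$ in $A$ is at most $3\rho c_l$, and these coefficients sum to at most $3h\rho X$. Set $\beta=6\rho K_1$. At times when $\beta\gamma\le1$, (22) with $a=\beta\gamma$ gives

$$
\gamma A\le\frac1{2K_1}\sum_lc_l\eta(p_l')+KX\gamma^2 .
$$

The remaining times form an initial interval $J$ of $[t_0,T]$, on which $\gamma<\beta\gamma^2$. The integral of $A$ over any interval of length $\bar R$ is at most $KX$, and $\gamma$ is nonincreasing. Thus $\int_J\gamma A\le KX(1+\int_J\gamma)\le KXM$. Altogether,

$$
\int_{t_0}^T\gamma A\le\frac{D(T)}{2K_1}+KXM .
$$

Substitute this into (21) and absorb $D(T)/2$, which is finite. Using (13) again, we obtain

$$
D(T)+E(t_0,T)+\int_0^T\gamma B\le KXM. \tag{23}
$$

*Step 2: bounding the utility loss.* Take $\mathbf y=\mathbf z^*$. Since $z_j^*\le\max_lc_l$ and $\zeta_j(t_0)\ge\zeta_j(0)/e$, we have $F(t_0)\le KX\ell$. Also $F(T)\ge-KX$. By (8), the function

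$$
f=U^*-U(\boldsymbol\zeta)+KX\kappa
$$

is nonnegative. Inequalities (14) and (23), with the bound $f\le KX$ on $[0,t_0]$, give

$$
\gamma(T)\int_0^Tf\le\int_0^T\gamma f\le KX(\ell+M). \tag{24}
$$

By Jensen's inequality, $\bar{\boldsymbol\zeta}=T^{-1}\int_0^T\boldsymbol\zeta$ satisfies $U^*-U(\bar{\boldsymbol\zeta})\le KX(\ell+M)/(T\gamma(T))$. Finally,

$$
T(\bar z_j-\bar\zeta_j)=\int_0^T\frac{\zeta_j'}\gamma\,dt-I_j(T).
$$

Integrate by parts, using (8) and the monotonicity of $1/\gamma$. This gives $\|\bar{\mathbf z}-\bar{\boldsymbol\zeta}\|_1\le KX/(T\gamma(T))$. Since $U$ is $1$-Lipschitz and $\ell\ge1$, (20) follows. The constant-gain statement follows by substitution. □

Suppose that there are $n$ paths and each starts at $\zeta_j(0)=\min_lc_l/n$. Then $\rho=1$, and the convergence time is

$$
\mathrm{poly}(h)\cdot\frac{1+\ln\big(n\max_lc_l/\min_lc_l\big)}{\varepsilon^2}.
$$

For $U_s(x)=x$ we have $U^*=X$, so WBMP then delivers a fraction $1-\varepsilon$ of the maximum throughput. For general utilities the guarantee is additive, and the scaling used to meet C2 matters. For example, if $\ln x$ is continued linearly below $x_{\min}$, the loss in the original units is at most $\varepsilon X/x_{\min}$.

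### 4.4 Exact Optimality

A decreasing gain removes both the residual loss and the need to average the rates.

**Theorem 7.** *Assume C1–C4, $\int_0^\infty\gamma=\infty$, and $\int_0^\infty\gamma^2<\infty$. Then there is an optimal solution $\mathbf z^*$ of (1) such that:*

1) *$\boldsymbol\zeta(t)\to\mathbf z^*$ and $\mathbf z(t)\to\mathbf z^*$;*

2) *$q_j(t)\to\lambda_s^*$ for each $j\in s$ with $z_j^*>0$, and $p_l(t)\to0$ for each link with $(\mathbf H\mathbf z^*)_l<c_l$;*

3) *every limit point of $\Gamma(T)^{-1}\int_0^T\gamma\,\mathbf p\,dt$ as $T\to\infty$ is an optimal price vector.*

**Proof.** *Step 1: the running averages.* The hypotheses imply $\kappa\to0$. By (23), the quantities $D(\infty)$, $\int_0^\infty\gamma B$, and $E(t_0,\infty)$ are finite for every feasible $\mathbf y$. In particular, $E(t_1,\infty)\to0$ as $t_1\to\infty$. Inequalities (8) and (14) show that, for each optimal $\mathbf z^*$,

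$$
\sup_{t_2\ge t_1}F(t_2)\le F(t_1)+o(1)\qquad(t_1\to\infty). \tag{25}
$$

By Lemma 1, $\boldsymbol\zeta$ is bounded and all its limit points are feasible. By (24) and $\int\gamma=\infty$, one of them is optimal. Choose it as $\mathbf z^*$. Then $F\to0$ along a sequence, so $\limsup F\le0$ by (25). Since $3V\le F+KX\kappa$, we get $V\to0$, and hence $\boldsymbol\zeta\to\mathbf z^*$.

*Step 2: fluctuations within a round trip.* By (22) and $D(\infty)<\infty$, we have $\int_t^{t+L}|p_l'|\to0$ for every fixed $L$. By (9), the same holds for $\delta_j$.

Take any sequence $t_n\to\infty$. Along a subsequence, $\mathbf p(t_n+\cdot)$ converges locally uniformly on $\mathbb R$ to a constant vector $\mathbf p^\infty$. Then $\mathbf q(t_n+\cdot)\to\mathbf q^\infty=\mathbf H^T\mathbf p^\infty$. By (12), each $v_j(t_n+\cdot)$ is a $K$-Lipschitz function plus a term that tends to zero locally uniformly. Passing to a further subsequence, we may assume that all these functions converge locally uniformly.

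Fix a path, and write $v$, $\tau$, $R$ for the limits. The last two are positive constants, and $v$ is bounded above and away from zero. By (5) and (10),

$$
\tau\ln v(t)+\int_{t-R}^tv=d+\lambda^*\qquad(t\in\mathbb R). \tag{26}
$$

Thus $\tau v'=-v\,(v-v(t-R))$, and the bounded function $\Psi=\tau v+\frac12\int_{t-R}^tv^2$ satisfies

$$
\Psi'=-\tfrac12\big(v-v(t-R)\big)^2 .
$$

It follows that $v'\in L^2(\mathbb R)$, so the oscillation of $v$ on $[t-R,t]$ tends to zero as $t\to\pm\infty$. By (26), $v$ tends at both ends to the unique root $\hat v$ of $\tau\ln\hat v+R\hat v=d+\lambda^*$. The monotone function $\Psi$ therefore has equal limits at both ends and is constant. Hence $v\equiv\hat v$. Moreover,

$$
\lambda^*-q^\infty=\tau\ln\hat v+R(\hat v-1) \tag{27}
$$

has the same sign as $\hat v-1$.

*Step 3: the sending rates.* We have shown that $\mathbf z(t_n+\cdot)$ converges locally uniformly to the constant vector with entries $z_j^\infty=z_j^*\hat v_j$. Recall that $(\mathbf H\mathbf z)_l=o_l+P_l'$, with $P_l$ bounded. Averaging over arbitrarily long intervals gives $(\mathbf H\mathbf z^\infty)_l\le c_l$, with equality if $p_l^\infty>0$. Therefore $\sum_jq_j^\infty(z_j^*-z_j^\infty)\le0$. Optimality of $\mathbf z^*$ gives $\sum_j\lambda^*(z_j^\infty-z_j^*)\le0$. Adding these inequalities,

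$$
\sum_jz_j^*(\hat v_j-1)(\lambda^*-q_j^\infty)\le0 .
$$

By (27), we must have $\hat v_j=1$ and $q_j^\infty=\lambda^*$ whenever $z_j^*>0$. Thus $\mathbf z^\infty=\mathbf z^*$, and $p_l^\infty=0$ on links not saturated by $\mathbf z^*$. The sequence $t_n$ was arbitrary, so 1) and 2) follow.

*Step 4: the prices.* In view of 2), only the inequalities in (2) remain to be checked. Fix $j\in s$, and let $\mathbf y$ be a nonzero feasible vector supported on $j$. Since $(\ln\zeta_j)'=\gamma(v_j-1)$ and $\zeta_j$ is bounded above, (16) and Lemma 2 show that

$$
\int_{t_0}^T\gamma\,\big(\lambda_s-(\mathbf H^T\mathbf p)_j\big)\,dt
$$

is bounded above uniformly in $T$. Divide by $\Gamma(T)$ and use $\lambda_s\to\lambda_s^*$. This proves 3). □

The link-by-link control of LBMP remains available. For each link with $w_l>0$, add a source that sends padding over that link alone and has utility $w_l\ln x$. At an optimum this source takes the spare capacity, so (1) becomes (4) with $\mu=0$. Continue each added utility linearly below a threshold smaller than its optimal rate, and rescale all utilities to meet C2. Theorem 7 then gives convergence to a barrier optimum. In the rescaled units, $p_l$ tends to $w_l$ divided by the spare capacity, which is the relation found in [19, Theorem 2].

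## 5 Conclusion and Future Work

Under C1–C4, WBMP solves multipath utility maximization over FIFO fluid queues without router computation or strict concavity. From a feasible start, the time to reach utility loss $\varepsilon X$ is polynomial in the hop count, quadratic in $1/\varepsilon$, and logarithmic in the range of rates. With a square-integrable, nonintegrable gain, the sending rates converge to an exact optimum.

Several questions remain. We have not optimized the polynomial in $h$, and we do not know whether an end-to-end protocol can attain the $1/\varepsilon$ dependence available with explicit synchronous prices. The analysis assumes fluid traffic, known propagation delays, a common gain schedule, and buffers large enough for the backlog in Lemma 1. Finite packet sizes, losses, and the arrival and departure of sources are not covered, and we have not evaluated the protocol experimentally.

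## References

[1] M. Andrews and A. Slivkins, "Oscillations with TCP-like Flow Control in Networks of Queues," *Proc. IEEE INFOCOM*, 2006; arXiv:0812.1321.

[2] J. Anselmi, B. D'Auria, and N. Walton, "Closed Queueing Networks under Congestion: Non-Bottleneck Independence and Bottleneck Convergence," *Math. Operations Research*, vol. 38, 2013; arXiv:1207.0382.

[3] M. Bramson, "Convergence to Equilibria for Fluid Models of FIFO Queueing Networks," *Queueing Systems*, vol. 22, 1996.

[4] C. Briat, E.A. Yavuz, H. Hjalmarsson, K.H. Johansson, U.T. Jönsson, G. Karlsson, and H. Sandberg, "The Conservation of Information, Towards an Axiomatized Modular Modeling Approach to Congestion Control," arXiv:1303.3796, 2013.

[5] Y. Cao, M. Xu, and X. Fu, "Delay-Based Congestion Control for Multipath TCP," *Proc. IEEE ICNP*, 2012.

[6] J. Diakonikolas and G. Kornowski, "Nearly-Tight Oracle Complexity of Packing and Covering Linear Programs," arXiv:2611.30805, 2026.

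[7] P.P.B. Eggermont, "Multiplicative Iterative Algorithms for Convex Programming," *Linear Algebra and Its Applications*, vol. 130, 1990.

[8] N. Garg and N.E. Young, "On-Line End-to-End Congestion Control," *Proc. IEEE FOCS*, 2002.

[9] H. Han, S. Shakkottai, C.V. Hollot, R. Srikant, and D. Towsley, "Multi-Path TCP: A Joint Congestion Control and Routing Scheme to Exploit Path Diversity in the Internet," *IEEE/ACM Trans. Networking*, vol. 14, no. 6, 2006.

[10] F. Kelly, A. Maulloo, and D. Tan, "Rate Control for Communication Networks: Shadow Prices, Proportional Fairness and Stability," *J. Operational Research Soc.*, vol. 49, no. 3, 1998.

[11] F. Kelly and T. Voice, "Stability of End-to-End Algorithms for Joint Routing and Rate Control," *ACM SIGCOMM Computer Comm. Rev.*, vol. 35, no. 2, 2005.

[12] X. Lin and N. Shroff, "Utility Maximization for Communication Networks with Multipath Routing," *IEEE Trans. Automatic Control*, vol. 51, no. 5, 2006.

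[13] S.H. Low and D.E. Lapsley, "Optimization Flow Control, I: Basic Algorithm and Convergence," *IEEE/ACM Trans. Networking*, vol. 7, no. 6, 1999.

[14] J. Mo and J. Walrand, "Fair End-to-End Window-Based Congestion Control," *IEEE/ACM Trans. Networking*, vol. 8, no. 5, 2000.

[15] A. Tang, L.L.H. Andrew, K. Jacobsson, K.H. Johansson, H. Hjalmarsson, and S.H. Low, "Queue Dynamics with Window Flow Control," *IEEE/ACM Trans. Networking*, vol. 18, no. 5, 2010.

[16] T. Voice, "Stability of Multi-Path Dual Congestion Control Algorithms," *IEEE/ACM Trans. Networking*, vol. 15, no. 6, 2007.

[17] N.S. Walton, "Utility Optimization in Congested Queueing Networks," arXiv:0908.3787, 2009.

[18] D.X. Wei, C. Jin, S.H. Low, and S. Hegde, "FAST TCP: Motivation, Architecture, Algorithms, Performance," *IEEE/ACM Trans. Networking*, vol. 14, no. 6, 2006.

[19] K. Xu, H. Liu, J. Liu, and J. Zhang, "LBMP: A Logarithm-Barrier-Based Multipath Protocol for Internet Traffic Management," *IEEE Trans. Parallel and Distributed Systems*, vol. 22, 2011, doi:10.1109/TPDS.2010.95.

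[20] H. Yu and M.J. Neely, "A Simple Parallel Algorithm with an $O(1/t)$ Convergence Rate for General Convex Programs," *SIAM J. Optimization*, vol. 27, 2017; arXiv:1512.08370.
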